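# On the Iterates of Noisy Negative Curvature Descent: A Sharp Noise Threshold for Convergence to a Single Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NCG method of Liu and Yang lets a gradient step compete with a step along an approximate leftmost eigenvector of the Hessian. It saves Hessian-vector products by accepting an eigenvalue error of order $\|\nabla f(x)\|^\alpha$, at no cost in iteration complexity. We ask whether its iterates converge to a single point, as bounded gradient descent iterates do on analytic functions. We prove that bounded iterates converge whenever the Łojasiewicz exponent $\theta<1$ of the objective is below a threshold. The threshold is $3/4$ for $\alpha\le 2/3$, is $6/(10-3\alpha)$ for $2/3\le\alpha\le4/3$, and is $1$ for larger $\alpha$. We give a counterexample for every remaining pair $(\alpha,\theta)$. Thus $4/3$ is the smallest noise exponent that guarantees convergence on all analytic functions. The usual proof by finite length cannot give this result, because the trajectories can be infinitely long. We instead construct a distorted squared distance whose gradient is almost annihilated by the Hessian. We also show that a short Chebyshev filter restores convergence at every noise level and preserves the iteration complexity.

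## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is non-convex and has Lipschitz continuous gradient and Hessian. Directions of negative curvature are a standard means of reaching points with $\|\nabla f(x)\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$. Liu and Yang (2017) observed that these directions may be crude while the gradient is large. Their algorithm NCG-A2 accepts any unit vector whose Rayleigh quotient is within $\frac12\max(\epsilon_2,\|\nabla f(x)\|^\alpha)$ of the smallest eigenvalue, where $\alpha\in(0,1]$ and $\epsilon_2=\epsilon_1^\alpha$. It then follows either this vector or the negative gradient, whichever promises the larger decrease. Their algorithm NCG-A1 uses the exponent $\alpha=1$. Both stop within $O(\epsilon_1^{-2}+\epsilon_2^{-3})$ iterations, the same bound as with exact eigenvectors.

Such bounds do not say whether the iterates settle down as the tolerances go to zero. The question matters when critical points are not isolated, as in models with symmetries or redundant parameters. For gradient descent on an analytic function, bounded iterates converge (Absil et al., 2005). This leads to our question:

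*Does gradient descent keep this property when noisy negative curvature competes with it, and how much noise can it tolerate?*

The difficulty is that curvature steps are long. A gradient step that promises a decrease $\delta$ has length of order $\delta^{1/2}$, while a curvature step with the same promise has length of order $\delta^{1/3}$. For this reason the classical argument works only when the Łojasiewicz exponent $\theta$ is below $3/4$, even with exact eigenvectors. That already excludes a minimum of quartic growth.

We determine the exact range of exponents for every $\alpha$; see Table 1. The main observation is that a curvature step is, up to noise, the Hessian applied to a bounded vector. Near any point $p$ we construct a function $\Phi$, comparable to $\|x-p\|^2$, such that $\|\nabla^2f\,\nabla\Phi\|\le C\|\nabla f\|$. An exact curvature step then changes $\Phi$ by only $O(\delta^{1/2})$, as a gradient step does.

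**Table 1.** Convergence of bounded NCG iterates under eigenvalue noise $O(\|g\|^\alpha)$, where $g$ is the current gradient. Each range of $\theta$ is exact.

| noise exponent | Hessian-vector products per iteration | convergence guaranteed for |
|---|---|---|
| $\alpha\le2/3$ | $\widetilde O(\lVert g\rVert^{-\alpha/2})$ | $\theta<3/4$ |
| $2/3\le\alpha\le 4/3$ | $\widetilde O(\lVert g\rVert^{-\alpha/2})$ | $\theta<6/(10-3\alpha)$ |
| $\alpha=1$ (NCG-A1) | $\widetilde O(\lVert g\rVert^{-1/2})$ | $\theta<6/7$ |
| $\alpha=4/3$ | $\widetilde O(\lVert g\rVert^{-2/3})$ | every $\theta<1$ |
| $\alpha=2/3$, with our filter | $\widetilde O(\lVert g\rVert^{-1/3})$ | every $\theta<1$ |

Section 2 discusses earlier work, and Section 3 gives the setting and the classical argument. Section 4 proves convergence, and Section 5 proves that the threshold is sharp. Section 6 presents the filter and two other applications. The longer proofs of lemmas are in the appendix.

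## 2 More Related Work

Analyses of negative curvature methods usually show that accumulation points are second-order stationary (Moré and Sorensen, 1979; Curtis and Robinson, 2019), or bound the work needed for approximate stationarity (Carmon et al., 2018; Royer and Wright, 2018; Berahas et al., 2026). The dynamic method of Curtis and Robinson also lets the two kinds of step compete. These guarantees do not imply convergence of the iterates.

Convergence of iterates is usually derived from the gradient inequality of Łojasiewicz (1963) and Kurdyka (1998), by showing that the trajectory has finite length. The general theorems require a decrease of order $\|\nabla f(x_j)\|\,\|x_{j+1}-x_j\|$ (Absil et al., 2005) or $\|x_{j+1}-x_j\|^2$ (Attouch et al., 2013). The NCG step guarantees neither. Zhou et al. (2018) apply the inequality to cubic regularization. The closest result we know for non-positive curvature directions is that of Zeng et al. (2026), who prove convergence of the iterates of a MINRES-based method. Their directions are residuals, rescaled to the length of the gradient, whose inner product with the gradient is controlled. An approximate eigenvector can be orthogonal to the gradient, so their analysis does not apply here. We know of no earlier result relating eigenvector accuracy to convergence of the iterates.

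Our geometric tool is the Lipschitz stratification of Mostowski (1985), developed in the real case by Parusiński (1988, 1994) and Nguyen and Valette (2016). Lai and Song (2025) used such stratifications, with quasi-convex strata, to prove convergence of subgradient sequences without bounding their length. They follow the projections of the iterates onto different strata, whereas we build a single Lyapunov function. Estimates of the form $|\partial_V\xi|\le C|\xi|$, for Lipschitz vector fields $V$ tangent to suitable strata, belong to the theory of Mostowski and Parusiński. Our additional step is to make $V$ the gradient of a function comparable to a squared distance.

## 3 Preliminaries and Warm-up

For a sequence $(x_j)$ we write
$$g_j=\nabla f(x_j),\quad H_j=\nabla^2f(x_j),\quad s_j=x_{j+1}-x_j,\quad \delta_j=f(x_j)-f(x_{j+1}).$$
Norms are Euclidean or spectral, and $\operatorname{sign}(0)=1$.

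**Assumption 1.** The function $f$ is $C^2$ on $\mathbb R^d$. On an open convex set $\Omega$ containing the iterates, $f$ is bounded below, $\nabla f$ is $L_1$-Lipschitz, and $\nabla^2f$ is $L_2$-Lipschitz.

**Assumption 2.** The function $f$ is *tame*: its restriction to each closed ball is definable in a polynomially bounded o-minimal structure on the real field.

All real analytic functions and all semialgebraic functions are tame. Real powers $|t|^a$ are also allowed as building blocks (van den Dries and Miller, 1996).

We run NCG with zero tolerances and no stopping test.

> **Algorithm 1:** NCG$(x_1,\alpha,c)$, where $\alpha>0$ and $c\ge0$. For $j=1,2,\dots$:
>
> 1. Take any unit vector $v_j$ such that $\rho_j:=v_j^\top H_jv_j\le\lambda_{\min}(H_j)+c\|g_j\|^\alpha$.
> 2. If $-\dfrac{2\rho_j^3}{3L_2^2}>\dfrac{\|g_j\|^2}{2L_1}$, take the *curvature step* $x_{j+1}=x_j-\dfrac{2|\rho_j|}{L_2}\operatorname{sign}(v_j^\top g_j)\,v_j$.
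> 3. Otherwise take the *gradient step* $x_{j+1}=x_j-g_j/L_1$.

A *run* is any sequence generated in this way. Liu and Yang use $c=1/2$, and $c=0$ means exact eigenvectors. Their test is printed with $|\rho_j|^3$. We use $-\rho_j^3$, because their descent estimate needs $\rho_j\le 0$ on curvature steps. That estimate, which follows from the quadratic and cubic Taylor bounds, is the following.

**Proposition 1** (Liu and Yang, 2017). *Under Assumption 1,*
$$\delta_j\ge\max\Big\{-\frac{2\rho_j^3}{3L_2^2},\ \frac{\|g_j\|^2}{2L_1}\Big\}.$$

**Proposition 2** (Łojasiewicz, 1963; Kurdyka, 1998). *Let $f$ be $C^1$ and tame. For every $p$ there are $\theta\in[1/2,1)$ and $\mu,r>0$ such that*
$$\|\nabla f(x)\|\ge\mu\,(f(x)-f(p))^\theta\qquad\text{whenever }\|x-p\|<r\text{ and }f(x)\ge f(p).\tag{1}$$

We then say that $f$ *has exponent $\theta$ at $p$*. The classical use of (1) is a telescoping bound. Put $F_j=f(x_j)-f(p)$.

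**Lemma 1.** *Suppose (1) holds. Let $b>0$ and $\gamma\in(0,1/2]$, and assume $\kappa:=1-2\theta(1-\gamma)>0$. There is a constant $C$ such that*
$$\delta_j^\gamma\le C\,(F_j^\kappa-F_{j+1}^\kappa)$$
*whenever $\|x_j-p\|<r$, $F_j\ge F_{j+1}\ge0$ and $\|g_j\|\le b\,\delta_j^{1/2}$.*

*Proof.* If $F_j=0$, both sides vanish. Otherwise (1) gives $\delta_j\ge(\mu/b)^2F_j^{2\theta}$. Hence $\delta_j^\gamma=\delta_j\,\delta_j^{\gamma-1}\le C'\delta_jF_j^{\kappa-1}$ for a constant $C'$. Concavity of $t^\kappa$ gives $\kappa\,\delta_jF_j^{\kappa-1}\le F_j^\kappa-F_{j+1}^\kappa$. ∎

Proposition 1 gives $\|s_j\|=O(\delta_j^{1/3})$. So Lemma 1 with $\gamma=1/3$ bounds the length of the trajectory near $p$, provided $\theta<3/4$. Corollary 1 below shows that the length can be infinite as soon as $\theta\ge3/4$.

## 4 Convergence of the NCG Iterates

Define
$$\gamma(\alpha)=\begin{cases}1/3,&\alpha\le2/3,\\ (3\alpha+2)/12,&2/3\le\alpha\le4/3,\\ 1/2,&\alpha\ge4/3,\end{cases}\qquad\qquad \theta_*(\alpha)=\frac1{2-2\gamma(\alpha)}.$$
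In the three cases, $\theta_*(\alpha)$ equals $3/4$, $6/(10-3\alpha)$ and $1$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $p$ be an accumulation point of a run of Algorithm 1, and suppose $f$ has exponent $\theta<\theta_*(\alpha)$ at $p$. Then $x_j\to p$, $\nabla f(p)=0$ and $\nabla^2f(p)\succeq0$. Moreover,*
$$\|x_j-p\|^2=O\big((f(x_j)-f(p))^{1-\theta/\theta_*(\alpha)}\big).$$
*In particular, every bounded run converges if $\alpha\ge4/3$ or if the eigenvectors are exact.*

**Remark:** The theorem assumes nothing about eigenvalue gaps or the shape of the critical set, and the vectors $v_j$ may be chosen adversarially. For $\theta>1/2$, the inequality $F_j-F_{j+1}\ge\mu^2F_j^{2\theta}/(2L_1)$ gives the usual rate $F_j=O(j^{-1/(2\theta-1)})$. The iterates therefore converge at a polynomial rate.

The proof rests on two lemmas. The first supplies the distorted squared distance and is proved in Appendix A.

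**Lemma 2.** *Let $f$ be $C^2$ and tame, and let $p\in\mathbb R^d$. There are a constant $C$ and a function $\Phi:\mathbb R^d\to\mathbb R$ with Lipschitz continuous gradient such that*
$$\tfrac12\|x-p\|^2\le\Phi(x)\le\tfrac32\|x-p\|^2\qquad\text{for all }x,\tag{2}$$
$$\|\nabla^2f(x)\,\nabla\Phi(x)\|\le C\,\|\nabla f(x)\|\qquad\text{whenever }\|x-p\|\le1.\tag{3}$$

The second lemma is a convergence principle for arbitrary sequences. It asks for summable length only of the part of each step that is not of the form $H_jw_j$ with $w_j$ bounded.

**Lemma 3.** *Let $f$ be $C^2$ and tame, and let $(x_j)$ be a sequence with an accumulation point $p$ at which $f$ has exponent $\theta$. Suppose there are $b>0$ and $\gamma\in(0,1/2]$ such that, for all large $j$,*
$$\delta_j\ge0,\qquad\|g_j\|\le b\,\delta_j^{1/2},\qquad\|s_j\|\le b\,\delta_j^{1/3},\tag{4}$$
$$s_j=H_jw_j+e_j\quad\text{for some }w_j,e_j\text{ with }\|w_j\|\le b,\ \ \|e_j\|\le b\,\delta_j^\gamma.\tag{5}$$
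*If $\kappa=1-2\theta(1-\gamma)>0$, then $x_j\to p$ and $\|x_j-p\|^2=O(F_j^\kappa)$.*

*Proof.* The values $f(x_j)$ are eventually non-increasing, so they converge to $f(p)$. Discarding finitely many terms, we may assume that (4), (5), $F_j\ge0$ and $\delta_j\le1$ hold for all $j$. Take $r\le1$ as in (1), and take $\Phi$ from Lemma 2. Let $\ell$ be a Lipschitz constant of $\nabla\Phi$.

If $\|x_j-p\|<r$, then the symmetry of $H_j$ and (3)–(5) give
$$\begin{aligned}|\Phi(x_{j+1})-\Phi(x_j)|&\le\|H_j\nabla\Phi(x_j)\|\,\|w_j\|+\|\nabla\Phi(x_j)\|\,\|e_j\|+\tfrac\ell2\|s_j\|^2\\&=O\big(\delta_j^{1/2}+\delta_j^\gamma+\delta_j^{2/3}\big)=O(\delta_j^\gamma).\end{aligned}$$
By Lemma 1, there is a constant $C_*$ such that
$$|\Phi(x_{j+1})-\Phi(x_j)|\le C_*(F_j^\kappa-F_{j+1}^\kappa)\qquad\text{whenever }\|x_j-p\|<r.\tag{6}$$

Let $\mathcal E_j=\Phi(x_j)+C_*F_j^\kappa$. This tends to zero along a subsequence, so $\mathcal E_J<r^2/2$ for some $J$. Whenever $\mathcal E_j<r^2/2$, (2) gives $\|x_j-p\|<r$, and then (6) gives $\mathcal E_{j+1}\le\mathcal E_j$. Hence $\mathcal E_j$ decreases to zero from index $J$ on, and $x_j\to p$ by (2). Summing (6) from any $j\ge J$ to infinity gives $\Phi(x_j)\le C_*F_j^\kappa$. ∎

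*Proof of Theorem 1.* By Proposition 1 and Assumption 1, $\delta_j\to0$ and $\|g_j\|=O(\delta_j^{1/2})$. On curvature steps we also have $|\rho_j|=O(\delta_j^{1/3})$. This proves (4). We check (5) with $\gamma=\gamma(\alpha)$.

*Case 1: a gradient step.* Take $w_j=0$ and $e_j=s_j$. Then $\|e_j\|=O(\delta_j^{1/2})=O(\delta_j^\gamma)$.

*Case 2: a curvature step.* Here $\lambda_j:=\lambda_{\min}(H_j)\le\rho_j<0$. Write $v_j=v'+v''$, where $v'$ is the projection of $v_j$ onto the eigenspaces of $H_j$ with eigenvalue at most $\rho_j/2$. Then $v'=H_jy$ for some $y$ with $\|y\|\le2/|\rho_j|$. Since $H_j-\lambda_jI\succeq0$,
$$c\|g_j\|^\alpha\ge v_j^\top(H_j-\lambda_jI)v_j\ge\Big(\frac{\rho_j}2-\lambda_j\Big)\|v''\|^2\ge\frac{|\rho_j|}2\|v''\|^2.$$
The step is $s_j=\pm\frac{2|\rho_j|}{L_2}(H_jy+v'')$. It therefore has the form (5), with $\|w_j\|\le4/L_2$ and
$$\|e_j\|\le\frac2{L_2}\min\Big\{|\rho_j|,\ \sqrt{2c\|g_j\|^\alpha|\rho_j|}\Big\}=O\Big(\min\big\{\delta_j^{1/3},\,\delta_j^{\alpha/4+1/6}\big\}\Big)=O(\delta_j^\gamma).$$

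Lemma 3 now applies with $\kappa=1-\theta/\theta_*(\alpha)$. We have $g_j\to0$, $\liminf\rho_j\ge0$ and $\lambda_{\min}(H_j)\ge\rho_j-c\|g_j\|^\alpha$, so $p$ is second-order stationary. The last claim follows from Proposition 2, since a run with exact eigenvectors is also a run for $\alpha=4/3$. ∎

## 5 Sharpness: Runs That Do Not Converge

Theorem 1 cannot be improved for any $\alpha$, even at the boundary $\theta=\theta_*(\alpha)$.

**Theorem 2.** *Let $L_1,L_2,c>0$, $0<\alpha<4/3$ and $\theta_*(\alpha)\le\theta<1$. There is a tame function $f\ge0$ on $\mathbb R^3$, satisfying Assumption 1 with $\Omega=\mathbb R^3$, on which Algorithm 1 has a bounded run whose accumulation points form a segment of length one. Each point of the segment is a global minimizer at which $f$ has exponent $\theta$.*

*If $\theta=3k/(3k+1)$ for an integer $k$, there is also a polynomial example, with $\Omega$ a cylinder. Its segment consists of critical points with exponent $\theta$.*

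**Remark:** The polynomial is a multiple of $z^{3k+1}-\frac12z^{2k}u^2$, viewed as a function of three variables $(z,u,\tau)$. It works whenever $\alpha\le\frac43-\frac2{3k}$. Degree four thus suffices for $\alpha\le2/3$, and degree seven for NCG-A1. In the run, the iterates zigzag across the ridge $u=0$ while $z$ decreases slowly, and the permitted noise moves the redundant variable $\tau$.

The objectives come from the next lemma, which is proved in Appendix B.

**Lemma 4.** *Let $m\ge4$, $\beta=(m+2)/6$ and $A,L_1,L_2>0$. There are $r>0$ and a tame function $f(z,u,\tau)\ge0$, independent of $\tau$, with the following properties. It satisfies Assumption 1 with $\Omega=\mathbb R^3$. It vanishes on the $\tau$-axis and has exponent $1-1/m$ there. Finally,*
$$f(z,u,\tau)=A\,z^m\,\psi(u/z^\beta)\qquad\text{for }z>0,\ z^2+u^2<r^2,\tag{7}$$
*where $\psi$ is smooth and even, $\psi(0)=1$ and $\psi''(0)=-1$.*

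*If $m=3k+1$, the polynomial $A(z^{3k+1}-\frac12z^{2k}u^2)$ has the same properties, apart from non-negativity, with $\Omega=\{z^2+u^2<r^2\}$.*

*Proof of Theorem 2.* Put
$$m=\frac1{1-\theta}\ge4,\qquad\gamma=\gamma(\alpha),\qquad A=\frac{3m^2L_2^2}{L_1},\qquad a=\frac A{L_2},$$
and take $f$ from Lemma 4. Fix $\phi_0\in(0,1/2]$ with $A\phi_0^2<c(Am)^\alpha$. For $0<z\le1$ define
$$\sigma=z^{(m-1)/3}\le z,\qquad\phi=\phi_0\,\sigma^{6\gamma-2}\le\tfrac12.$$
The run will stay in the region
$$R=\{(z,u,\tau):\ 0<z\le z_0,\ |u|\le4a\sigma^2\},$$
where $z_0$ is small enough for (7) and the estimates below to hold. All $O(\cdot)$ and $o(\cdot)$ terms are uniform on $R$ as $z\to0$.

*Derivatives.* We have $z^{m-2\beta}=\sigma^2$, and on $R$ we have $u/z^\beta=O(z^{(m-2)/2})=o(1)$. Differentiating (7) gives
$$f_z=(1+o(1))Am\sigma^3,\qquad f_u=-(1+o(1))A\sigma^2u,\qquad f_{uu}=-(1+o(1))A\sigma^2,$$
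$$f_{zu}=O(\sigma^2|u|/z)=O(\sigma^3),\qquad 0\le f_{zz}=(1+o(1))Am(m-1)\sigma^3/z=O(\sigma^2).$$
Write $g=\nabla f$ and $H=\nabla^2f$. Then $\|g\|=(1+o(1))Am\sigma^3$. Using $f_{zz}\ge0$ and $2|f_{zu}y_1y_2|\le|f_{uu}|y_1^2+f_{zu}^2y_2^2/|f_{uu}|$ in the quadratic form of $H$, we get
$$\lambda_{\min}(H)\ge f_{uu}-f_{zu}^2/|f_{uu}|=f_{uu}-O(\sigma^4).\tag{8}$$

*An admissible vector.* At a point of $R$, let
$$\xi=\big(-2a\sigma,\ -\operatorname{sign}(u),\ \pm\phi\big),\qquad v=\xi/\|\xi\|,$$
with either sign in the last coordinate. Then $\xi^\top H\xi=f_{uu}+O(\sigma^4)$ and $\|\xi\|^2=1+\phi^2+O(\sigma^2)$. Hence
$$\rho=v^\top Hv=\frac{f_{uu}}{1+\phi^2}+O(\sigma^4).\tag{9}$$
We have $\sigma^2\phi^2=\phi_0^2\sigma^{\max(2,3\alpha)}$ and $3\alpha<4$. So (8) and (9) give
$$\rho-\lambda_{\min}(H)\le|f_{uu}|\phi^2+O(\sigma^4)\le(A\phi_0^2+o(1))\,\sigma^{3\alpha}\le c\|g\|^\alpha.\tag{10}$$
Thus $v$ is a valid choice in Step 1.

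*The curvature step wins.* By (9), $-\rho\ge(\frac45-o(1))A\sigma^2$, so $-\rho^3\ge\frac12A^3\sigma^6$. By the choice of $A$,
$$-\frac{2\rho^3}{3L_2^2}\ge\frac{A^2m^2\sigma^6}{L_1}>\frac{\|g\|^2}{2L_1}.$$
Also $\xi^\top g\le-(2m-4-o(1))\,aA\sigma^4<0$. The next iterate is therefore $x^+=x+\eta\xi$, where
$$\eta=\frac{2|\rho|}{L_2\|\xi\|}=\Big(\frac{2a}{(1+\phi^2)^{3/2}}+o(1)\Big)\sigma^2\in[a\sigma^2,\,3a\sigma^2].$$

*The region is invariant.* We have
$$2a^2z^{m-1}\le z-z^+\le6a^2z^{m-1}.\tag{11}$$
So $0<z^+<z$ and $\sigma^+/\sigma=1-o(1)$. Moreover,
$$|u^+|=\big||u|-\eta\big|\le3a\sigma^2\le4a(\sigma^+)^2.$$
Hence $x^+\in R$, and the construction can be repeated forever from $x_1=(z_0,0,0)$.

*The drift is not summable.* By (11), the increments of $z_j^{-(m-2)}$ lie between two positive constants. Thus $z_j=\Theta(j^{-1/(m-2)})$ and $(z_j,u_j)\to0$. Since $(m-1)/(m-2)=\theta/(2\theta-1)$,
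$$\sigma_j^3=\Theta\big(j^{-\theta/(2\theta-1)}\big),\qquad|\tau_{j+1}-\tau_j|=\eta_j\phi_j=\Theta(\sigma_j^{6\gamma})=\Theta\big(j^{-2\gamma\theta/(2\theta-1)}\big).\tag{12}$$
The hypothesis $\theta\ge\theta_*(\alpha)$ says exactly that $2\gamma\theta\le2\theta-1$. So the increments of $\tau$ tend to zero, and the sum of their absolute values is infinite.

Choose the sign $+$ in $\xi$ until $\tau_j\ge1$, then the sign $-$ until $\tau_j\le0$, and repeat. The run is bounded, and its set of accumulation points is $\{(0,0)\}\times[0,1]$. ∎

The same construction shows that Theorem 1 cannot be proved by bounding the length.

**Corollary 1.** *For every $\theta\in[3/4,1)$ there are $c>0$, a function satisfying Assumptions 1 and 2, and a run with $\alpha=4/3$ that converges to a point with exponent $\theta$ and has $\sum_j\|s_j\|=\infty$.*

*Proof.* Repeat the construction with $\phi=0$. The first inequality in (10) bounds the noise by $O(\sigma^4)=O(\|g\|^{4/3})$, and the run converges to the origin. By the first part of (12), $\|s_j\|=\Theta(\sigma_j^2)=\Theta(j^{-2\theta/(6\theta-3)})$. This is not summable when $\theta\ge3/4$. ∎

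## 6 Extensions and Discussions

### 6.1 A filtered NCG step

The Lanczos method needs $\widetilde O(\varepsilon^{-1/2})$ Hessian-vector products to reach noise $\varepsilon$ (Kuczyński and Woźniakowski, 1992). Raising $\alpha$ from $2/3$ to $4/3$ therefore squares this cost. Lemma 3 suggests a cheaper remedy, which is to remove only the part of $v_j$ near the kernel of $H_j$.

Chebyshev filtering is a standard tool in eigenvalue computation (Saad, 2011). We use a filter with a root at zero. Let $T_n$ be the Chebyshev polynomial of degree $n$. For $\rho\in[-L_1,0)$ put
$$n=\Big\lceil\sqrt{L_1/|\rho|}\,\Big\rceil,\qquad\omega=\frac\pi{2n},\qquad q_\rho(\lambda)=T_n\Big(\cos\omega+(1-\cos\omega)\frac\lambda\rho\Big).$$

> **Algorithm 2:** filtered NCG. Proceed as in Algorithm 1, but replace the curvature step by
> $$\bar v_j=\frac{q_{\rho_j}(H_j)v_j}{\|q_{\rho_j}(H_j)v_j\|},\qquad x_{j+1}=x_j-\frac{2|\rho_j|}{L_2}\operatorname{sign}(\bar v_j^\top g_j)\,\bar v_j.$$

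**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every $\alpha>0$ and $c\ge0$, Algorithm 2 satisfies the inequality of Proposition 1, and each of its bounded runs converges to a second-order stationary point. On a curvature step the filter uses $\lceil\sqrt{L_1/|\rho_j|}\,\rceil=O(\|g_j\|^{-1/3})$ Hessian-vector products.*

**Remark:** The filter can be inserted into NCG-A2 with positive tolerances, keeping the stopping test $\|g_j\|\le\epsilon_1$, $\rho_j>-\epsilon_2/2$. The iteration bound and the guarantee at termination are unchanged. For $\alpha\in[2/3,1]$, so is the order of the per-iteration cost bound. Indeed, consider a non-terminal curvature step. Either $\|g_j\|\le\epsilon_1$ and $|\rho_j|\ge\epsilon_2/2$, or $\epsilon_2<\|g_j\|^\alpha=O(\|g_j\|^{2/3})=O(|\rho_j|)$, where we used that $\|g_j\|$ is bounded by Proposition 1. In both cases $\max(\epsilon_2,\|g_j\|^\alpha)=O(|\rho_j|)$.

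The properties of the filter are proved in Appendix C.

**Lemma 5.** *Let $H$ be symmetric with $\|H\|\le L_1$, and let $v$ be a unit vector with $\rho=v^\top Hv<0$. Then $\|q_\rho(H)v\|\ge1$. The normalized vector $\bar v$ satisfies $\bar v^\top H\bar v\le\rho$, and $\bar v=Hy$ for some $y$ with $\|y\|\le\sqrt5/|\rho|$.*

*Proof of Theorem 3.* A filtered step has length $\eta=2|\rho_j|/L_2$. By Lemma 5 and the cubic Taylor bound, it decreases $f$ by at least
$$\frac{|\rho_j|}2\eta^2-\frac{L_2}6\eta^3=\frac{2|\rho_j|^3}{3L_2^2}.$$
So the inequality of Proposition 1 holds, and (4) follows. By Lemma 5, a filtered step equals $H_jw_j$ with $\|w_j\|\le2\sqrt5/L_2$. A gradient step has length $O(\delta_j^{1/2})$. Hence (5) holds with $\gamma=1/2$, and Lemma 3 applies with $\kappa=1-\theta>0$. Stationarity of the limit follows as in Theorem 1.

The three-term recurrence for $T_n$ uses $n$ products. The test in Step 2 gives $|\rho_j|^3>3L_2^2\|g_j\|^2/(4L_1)$, which yields the bound on $n$. ∎

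### 6.2 A residual test and inexact Hessians

Convergence can also be enforced by a test that takes one Hessian-vector product to check.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold. A bounded run of Algorithm 1, with any $\alpha>0$, converges if $\|H_jv_j-\rho_jv_j\|=O(\|g_j\|)$ on curvature steps. For every $\nu<1$, the statement fails with $O(\|g_j\|^\nu)$ in place of $O(\|g_j\|)$.*

*Proof.* A curvature step equals $\pm\frac2{L_2}\big(H_jv_j-(H_jv_j-\rho_jv_j)\big)$. So (5) holds with $\gamma=1/2$, and Lemma 3 applies.

For the second claim, recall that the Rayleigh quotient minimizes $\lambda\mapsto\|Hv-\lambda v\|$. In the runs of Theorem 2 we therefore have
$$\|Hv-\rho v\|\le\|Hv-f_{uu}v\|=O(\sigma^3+\sigma^2\phi)=O(\|g\|^{2\gamma(\alpha)}).$$
The exponent $2\gamma(\alpha)$ tends to $1$ as $\alpha\uparrow4/3$. ∎

In particular, the residual condition holds if $v_j$ is an eigenvector of an inexact Hessian $\widehat H_j$ with $\|\widehat H_j-H_j\|=O(\|g_j\|)$, provided $\rho_j$ is evaluated with the true Hessian.

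### 6.3 The two-step method

Curtis and Robinson (2019, Algorithm 1) also propose alternating the two kinds of step. With an exact leftmost eigenpair $(\lambda_j,v_j)$ of $H_j$, their method reads
$$\hat x_j=x_j-\eta_2\max(-\lambda_j,0)\operatorname{sign}(v_j^\top g_j)\,v_j,\qquad x_{j+1}=\hat x_j-\eta_1\nabla f(\hat x_j),$$
where $0<\eta_1<2/L_1$ and $0<\eta_2<3/L_2$.

**Corollary 3.** *Suppose Assumptions 1 and 2 hold, and $\Omega$ also contains the points $\hat x_j$. Then every bounded sequence generated by the two-step method converges.*

*Proof.* The Taylor bounds show that both half-steps decrease $f$, and that $\|\hat x_j-x_j\|=O(\delta_j^{1/3})$ and $\|\nabla f(\hat x_j)\|=O(\delta_j^{1/2})$. We have $\hat x_j-x_j=H_jw_j$ with $\|w_j\|\le\eta_2$, so (5) holds with $\gamma=1/2$. Also
$$\|g_j\|\le\|\nabla f(\hat x_j)\|+\|H_j(\hat x_j-x_j)\|+\tfrac{L_2}2\|\hat x_j-x_j\|^2=O(\delta_j^{1/2}+\delta_j^{2/3}).$$
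Since $\delta_j\to0$, (4) holds, and Lemma 3 applies. ∎

### 6.4 The role of the eigensolver

Theorem 2 concerns the accuracy requirement in Step 1. It does not say that a particular eigensolver produces the bad vectors. For example, in exact arithmetic the randomly started Lanczos method is almost surely exact after $d$ iterations. The worst-case iteration budget used by Liu and Yang reaches $d$ once $\|g_j\|$ is small enough. An implementation that always spends that budget therefore eventually falls under the exact case of Theorem 1.

## 7 Conclusions

Noise in the negative curvature direction leaves the iteration bound of NCG unchanged, but it determines whether the iterates must converge. We have found the exact trade-off between the noise exponent and the Łojasiewicz exponent, and a filter that removes the restriction. The convergence principle of Lemma 3 is not tied to NCG and does not require finite length. We have not settled whether runs with exact eigenvectors can have infinite length. We have also not treated the accelerated and stochastic variants of NCG.

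## Appendix A. Proof of Lemma 2

Here "definable" refers to a fixed polynomially bounded o-minimal structure, and $C^{1,1}$ means differentiable with globally Lipschitz gradient.

Suppose a compact set $X\subset\mathbb R^D$ is partitioned into finitely many $C^1$ submanifolds, called strata. Let $X^k$ be the union of the strata of dimension at most $k$. Let $P_y$ be the orthogonal projection onto the tangent space at $y$ of the stratum containing $y$. A vector field $V$ is *tangent on* $E\subset X$ if $P_yV(y)=V(y)$ for all $y\in E$.

We use three published results.

**Proposition 3** (Lipschitz stratification). *Let $X\subset\mathbb R^D$ be compact and definable, and let finitely many definable subsets of $X$ be given. There is a finite partition of $X$ into definable $C^1$ submanifolds such that each given subset is a union of strata, each $X^k$ is closed, and the following hold whenever $X^{k-1}\ne\emptyset$.*

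*(a) Every Lipschitz tangent vector field on $X^{k-1}$ extends to a Lipschitz tangent vector field on $X^k$.*

*(b) There is a constant $C$ such that, for all $y\in X^k\setminus X^{k-1}$ and $y'\in X^k$,*
$$\|P_y-P_{y'}\|\le C\,\frac{\|y-y'\|}{\operatorname{dist}(y,X^{k-1})}.$$

The existence of a Lipschitz stratification compatible with the given subsets is Theorem 2.6 of Nguyen and Valette (2016). The subanalytic case, which suffices for analytic $f$, is due to Parusiński (1994). Property (a) is the extension property of such stratifications (Mostowski, 1985; Parusiński, 1988, Proposition 1.5). When $\|y-y'\|$ is at most a fixed small multiple of $\operatorname{dist}(y,X^{k-1})$, property (b) is one of the defining conditions; see Halupczok and Yin (2018, Definition 1.2.3, condition (m2) with $m=1$). For all other pairs it holds because $\|P_y-P_{y'}\|\le1$.

**Proposition 4** (Kurdyka and Parusiński, 2006). *Every definable set is a finite disjoint union of quasi-convex definable sets. Here $M$ is quasi-convex if, for some $Q$, any $y,y'\in M$ are joined by a rectifiable curve in $M$ of length at most $Q\|y-y'\|$.*

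**Proposition 5** (Whitney, 1934; Glaeser, 1958). *Let $E\subset\mathbb R^D$, and let $N:E\to\mathbb R^D$ be Lipschitz. Suppose that, for some $C$,*
$$|N(y)^\top(y'-y)|\le C\|y'-y\|^2\qquad\text{for all }y,y'\in E.\tag{13}$$
*Then there is $h\in C^{1,1}(\mathbb R^D)$ with $h=0$ and $\nabla h=N$ on $E$.*

This is the $C^{1,1}$ extension theorem applied to the jet $(0,N)$. The set $E$ need not be closed, because the hypotheses pass to its closure.

**Lemma 6.** *Let $X$ be stratified as in Proposition 3, and suppose $\{y_0\}$ is a stratum. There is $\Psi\in C^{1,1}(\mathbb R^D)$ such that $\nabla\Psi$ is tangent on $X$ and*
$$\tfrac12\|y-y_0\|^2\le\Psi(y)\le\tfrac32\|y-y_0\|^2\qquad\text{for all }y\in\mathbb R^D.$$

*Proof.* Split every stratum into quasi-convex pieces by Proposition 4. List the pieces as $M_1=\{y_0\},M_2,\dots,M_K$, in non-decreasing order of the dimension of the stratum containing them. Put $E_i=M_1\cup\dots\cup M_i$ and $\epsilon=1/(2K)$.

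Start from $\Psi_1(y)=\|y-y_0\|^2$, whose gradient is tangent on $E_1$. For $i=2,\dots,K$ we construct $\Psi_i\in C^{1,1}$ such that $\nabla\Psi_i$ is tangent on $E_i$ and
$$|\Psi_i(y)-\Psi_{i-1}(y)|\le\epsilon\|y-y_0\|^2.$$
Then $\Psi=\Psi_K$ proves the lemma.

Suppose $\Psi_{i-1}$ has been constructed, and let $M_i$ lie in a stratum of dimension $k$. By the ordering, $X^{k-1}\subset E_{i-1}\subset E_i\subset X^k$. On $X^k$ define the normal component
$$N(y)=(I-P_y)\nabla\Psi_{i-1}(y).$$
It vanishes on $E_{i-1}$. We will subtract a small function whose gradient equals $N$ on $E_i$.

*Step 1: $N$ is Lipschitz on $X^k$.* If $k=0$, this holds because $X^0$ is finite. Let $k\ge1$, so that $y_0\in X^{k-1}$. By (a), some Lipschitz tangent field $V$ on $X^k$ agrees with $\nabla\Psi_{i-1}$ on $X^{k-1}$. The field $W=\nabla\Psi_{i-1}-V$ is Lipschitz, say with constant $\ell$, and vanishes on $X^{k-1}$. Hence $\|W(y)\|\le\ell\operatorname{dist}(y,X^{k-1})$.

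Since $V$ is tangent, $N(y)=(I-P_y)W(y)$. Therefore
$$N(y)-N(y')=(I-P_{y'})\big(W(y)-W(y')\big)+(P_{y'}-P_y)W(y).$$
The first term has norm at most $\ell\|y-y'\|$. The second vanishes if $y\in X^{k-1}$, and otherwise has norm at most $C\ell\|y-y'\|$ by (b). Let $\ell'$ denote the resulting Lipschitz constant of $N$.

*Step 2: $N$ satisfies (13) on $E_i$.* If $y\in E_{i-1}$, then $N(y)=0$. If $y'\in E_{i-1}$, then $\|N(y)\|=\|N(y)-N(y')\|\le\ell'\|y-y'\|$. In both cases (13) holds.

It remains to treat $y,y'\in M_i$. Join them by a curve $\zeta:[0,T]\to M_i$, parametrized by arc length, with $T\le Q\|y-y'\|$. The curve lies in one stratum, so $N(\zeta(t))^\top\zeta'(t)=0$ for almost every $t$. Hence
$$|N(y)^\top(y'-y)|=\Big|\int_0^T\big(N(y)-N(\zeta(t))\big)^\top\zeta'(t)\,dt\Big|\le\frac{\ell'T^2}2\le\frac{\ell'Q^2}2\|y-y'\|^2.$$

Proposition 5 now gives $h\in C^{1,1}$ with $h=0$ and $\nabla h=N$ on $E_i$.

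*Step 3: making the correction small.* Write $r=\|y-y_0\|$. Since $y_0\in E_{i-1}$, we have $h(y_0)=0$ and $\nabla h(y_0)=0$. Thus $|h|=O(r^2)$ and $\|\nabla h\|=O(r)$ on all of $\mathbb R^D$. For $y\ne y_0$ put
$$t=\frac{h}{\epsilon r^2},\qquad\tilde h=\epsilon r^2\sin t,$$
and set $\tilde h(y_0)=0$. Then $|\tilde h|\le\epsilon r^2$, so $\nabla\tilde h(y_0)=0$. Away from $y_0$, the function $t$ is bounded, $\|\nabla t\|=O(1/r)$, and
$$\nabla\tilde h=(\cos t)\,\nabla h+2\epsilon\,(\sin t-t\cos t)\,(y-y_0).$$
Each summand is a bounded function with gradient $O(1/r)$, multiplied by a Lipschitz field of size $O(r)$. So $\nabla\tilde h$ is locally Lipschitz away from $y_0$, with a uniform constant. It is also continuous at $y_0$, and hence globally Lipschitz.

On $E_i\setminus\{y_0\}$ we have $t=0$, so $\nabla\tilde h=N$ on all of $E_i$. Set $\Psi_i=\Psi_{i-1}-\tilde h$. Then $\nabla\Psi_i(y)=P_y\nabla\Psi_{i-1}(y)$ for $y\in E_i$, which is tangent. ∎

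*Proof of Lemma 2.* Let $B$ be the closed unit ball around $p$. In $\mathbb R^d\times\mathbb R^d$ consider the compact definable sets
$$Z=B\times\{0\},\qquad\Gamma=\{(x,\nabla f(x)):x\in B\}.$$
Apply Proposition 3 to $X=Z\cup\Gamma$ with the subsets $Z$, $\Gamma$ and $\{y_0\}$, where $y_0=(p,0)$. Take $\Psi$ from Lemma 6 and define
$$\Phi(x)=\Psi(x,0).$$
Then $\Phi\in C^{1,1}$, and (2) holds.

Write $\nabla\Psi=(U,V)$ with $U,V\in\mathbb R^d$, so that $\nabla\Phi(x)=U(x,0)$. Fix $x\in B$, and let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The stratum through $(x,0)$ lies in $\mathbb R^d\times\{0\}$, so $V(x,0)=0$. The stratum through $(x,g)$ lies in the graph of the $C^1$ map $\nabla f$, so $V(x,g)=H\,U(x,g)$. Therefore
$$H\nabla\Phi(x)=H\big(U(x,0)-U(x,g)\big)+V(x,g)-V(x,0).$$
If $\ell$ is a Lipschitz constant of $\nabla\Psi$, the right side has norm at most $\ell(\|H\|+1)\|g\|$. The Hessian is bounded on $B$, so (3) follows. ∎

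## Appendix B. Proof of Lemma 4

*The non-negative example.* Let
$$\psi(t)=\frac12+\frac1{2(1+t^2)},\qquad f_0(z,u)=A|z|^m\psi(t),\qquad t=\frac u{|z|^\beta},$$
and set $f_0(0,u)=0$. This function is tame, and $\psi$ has the required properties.

For $z\ne0$, the derivative $\partial_z^{i_1}\partial_u^{i_2}f_0$ equals $\pm|z|^{m-i_1-\beta i_2}$ times a linear combination of the bounded functions $t^n\psi^{(n+i_2)}(t)$, $0\le n\le i_1$. Since $m\ge4$, we have $\beta\ge1$ and $m-i\beta\ge4-i$ for $0\le i\le3$. So for $|z|\le1$, every derivative of order $i\le3$ is $O(|z|^{4-i})$, uniformly in $u$. In particular $f_0$ is $C^3$.

Let $\chi\ge0$ be a $C^3$ piecewise polynomial that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $r\le1/2$ put
$$f(z,u,\tau)=f_0(z,u)\,\chi\Big(\frac{z^2+u^2}{r^2}\Big).$$
By the product rule, the second derivatives of $f$ are $O(r^2)$ and its third derivatives are $O(r)$, uniformly on $\mathbb R^3$. So Assumption 1 holds with $\Omega=\mathbb R^3$ once $r$ is small.

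Near the $\tau$-axis we have $f=f_0$. Since $t\psi'(t)\le0$ and $\psi\ge1/2$, for $z\ne0$ we get
$$zf_z=A|z|^m\big(m\psi-\beta t\psi'\big)\ge mf,\qquad|z|\le(2f/A)^{1/m}.$$
Hence $|f_z|\ge m(A/2)^{1/m}f^{1-1/m}$, which gives (1).

*The polynomial example.* Let $m=3k+1$ and $f=A(z^m-\frac12z^{2k}u^2)$. Since $m-2\beta=2k$, this has the form (7) with $\psi(t)=1-t^2/2$. Both monomials have degree at least four, so Assumption 1 holds on a thin enough cylinder.

Where $f>0$ we have $z^m>\frac12z^{2k}u^2\ge0$. Therefore
$$zf_z=A\big(mz^m-kz^{2k}u^2\big)\ge A(k+1)|z|^m,\qquad f\le A|z|^m.$$
Hence $|f_z|\ge A(k+1)(f/A)^{1-1/m}$, which gives (1). ∎

## Appendix C. Proof of Lemma 5

Write $q=q_\rho$. We first record three facts.

1. We have $q(0)=T_n(\cos\omega)=0$ and $q(\rho)=T_n(1)=1$. Hence $\tilde q(\lambda)=q(\lambda)/\lambda$ is a polynomial.

2. On $[\rho,L_1]$ the argument of $T_n$ lies in $[-1,1]$, because
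$$\frac{L_1}{|\rho|}\le n^2\le\cot^2\frac\pi{4n}=\frac{1+\cos\omega}{1-\cos\omega}.$$
On this interval we therefore have $|q|\le1$. Since $|T_n'|\le n^2$ on $[-1,1]$, we also have $|q'|\le n^2(1-\cos\omega)/|\rho|\le2/|\rho|$. So $|\tilde q|\le2/|\rho|$ there.

3. All roots of $T_n$ are real, and the largest is $\cos\omega$. So $T_n$ is non-negative, increasing and convex on $[\cos\omega,\infty)$. It follows that $q\ge1$ on $(-\infty,\rho]$, and that $q_-(\lambda)=q(\min(\lambda,0))$ is convex with $0\le q_-\le|q|$.

Let $\lambda_i$ be the eigenvalues of $H$, and let $\pi_i$ be the squared coordinates of $v$ in an orthonormal eigenbasis. Then $\sum_i\pi_i=1$ and $\sum_i\pi_i\lambda_i=\rho$. By Jensen's inequality,
$$\|q(H)v\|=\Big(\sum_i\pi_iq(\lambda_i)^2\Big)^{1/2}\ge\sum_i\pi_iq_-(\lambda_i)\ge q_-(\rho)=1.$$

Next, $q(\lambda_i)^2\ge1$ when $\lambda_i\le\rho$, and $q(\lambda_i)^2\le1$ when $\lambda_i\ge\rho$. Hence
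$$\sum_i\pi_iq(\lambda_i)^2(\lambda_i-\rho)\le\sum_i\pi_i(\lambda_i-\rho)=0,$$
which says that $\bar v^\top H\bar v\le\rho$.

Finally, $\bar v=Hy$ for $y=\tilde q(H)v/\|q(H)v\|$. For $\lambda\le\rho$ we have $|\tilde q(\lambda)|\le|q(\lambda)|/|\rho|$. Combining this with fact 2 gives
$$\|y\|^2\le\frac{4+\|q(H)v\|^2}{\rho^2\,\|q(H)v\|^2}\le\frac5{\rho^2}.\qquad∎$$
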